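\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{url,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Service Rate Regions of a Family of MDS Codes\\ and Wrap-Around Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of a coded storage system is the set of request rates that its servers can sustain. We consider $k\ge2$ objects stored on $n\ge k$ unit-capacity servers, with a generator matrix made of $i$ systematic and $n-i$ parity columns of a systematic Maximum Distance Separable (MDS) matrix. Ly and Soljanin determined the SRR of these systems for $n\ge k+i$, using an exchange argument on fractional matchings and a decomposition into uniform hypergraphs. We give a short, self-contained proof that needs neither. A known load count gives the outer bound, and the classical wrap-around rule of scheduling gives an explicit allocation for every point within it. The same two steps yield a one-line membership test and a linear description of the SRR of this family for all $n\ge k$, including the previously open range $k\le n<k+i-1$. The optimality of greedy allocation follows as a by-product.
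\end{abstract}

\section{Introduction}\label{sec:intro}
In an erasure-coded storage system, a data object can be read from several different groups of servers. This freedom lets the system absorb uneven demand, but the groups overlap, so requests for different objects compete for the same capacity. The \emph{service rate region} (SRR) describes the outcome of this competition~\cite{Aktas17,Aktas21}. For $k$ objects on $n$ servers, it consists of the rate vectors $(\lambda_1,\dots,\lambda_k)$ that can be split among the groups with no server overloaded. It is a polytope~\cite{Alfarano24}, and it is a linear image of the set of fractional matchings of a hypergraph~\cite{Kazemi20}.

MDS codes were among the first to be studied in this model. For systematic MDS codes, Akta\c{s} \emph{et al.} obtained an outer bound by counting the total load, and showed that water-filling attains it when $n\ge2k$~\cite{Aktas17,Aktas21}. The load count was extended to other codes in~\cite{Alfarano22,Yadav26}, and systems with replicated systematic servers were treated in~\cite{Anderson18}. Ly and Soljanin~\cite{LS} introduced a family $\bG_i(n,k)$ of MDS generator matrices with $i$ systematic columns, $0\le i\le k$. Their main result~\cite[Thm.~4]{LS} describes the SRR, for unit capacities and $n\ge k+i$, by nonnegativity and $2^i$ linear inequalities. With separate arguments they also settled $n=k+i-1$ and the single-parity case $\bG_k(k+1,k)$. They left the general case $k\le n<k+i-1$ open, and for $i=k$ it is still listed as open in~\cite{Yadav26}.

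The proof in~\cite{LS} has two stages. The first shows, by repeatedly exchanging weight between hyperedges, that any allocation can be made \emph{greedy}, meaning that it uses the uncoded copies as much as possible. The second sorts the remaining capacities, slices them into uniform hypergraphs, solves a matching problem on each slice, and sums the results.

This paper replaces both stages by one construction. We lay the remaining capacities end to end on a line and read off each recovery set from $k$ equally spaced points. The construction is McNaughton's wrap-around rule~\cite{McNaughton}, known in statistics as Madow's systematic sampling~\cite{Madow}, and we prove what we need of it. For the outer bound we use the load count of~\cite{Aktas17,Alfarano22}, which applies to any allocation, greedy or not. Our contribution is the observation that these two tools match exactly. They continue to match for $n<k+i$ once the load is counted on subsets of servers, and so they determine the SRR of the whole family $\bG_i(n,k)$.

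Section~\ref{sec:model} sets up the model, and Section~\ref{sec:wrap} constructs the allocation. Section~\ref{sec:polytopes} proves the theorem of Ly and Soljanin and then treats all $n\ge k$. A reader interested only in the short proof needs just Lemma~\ref{lem:wrap} and Theorem~\ref{thm:main}. Section~\ref{sec:inclusion} compares the regions as $i$ grows, and Section~\ref{sec:conclusion} closes with some open questions.

\section{Problem Formulation}\label{sec:model}
We recall the storage model of~\cite{LS} and the definition of its SRR. We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $\be_j$ for the $j$-th standard basis vector. For a vector $\boldsymbol{y}$ and a set $U$ of indices, $y(U)=\sum_{v\in U}y_v$.

\subsection{The Family of MDS Generator Matrices}
Throughout, $n\ge k\ge2$ and $0\le i\le k$. Let $\boldsymbol{M}=[\,\be_1\mid\dots\mid\be_k\mid p_1\mid\dots\mid p_n\,]$ be a $k\times(k+n)$ matrix over a finite field in which any $k$ columns are linearly independent. Server $v\in[n]$ stores the linear combination of the $k$ objects given by column $v$ of
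\[
\bG_i(n,k)=[\,\be_1\mid\dots\mid\be_i\mid p_{i+1}\mid\dots\mid p_n\,].
\]
Servers $1,\dots,i$ are \emph{systematic}, and the other $n-i$ are \emph{coded}.

\subsection{Recovery Sets and Allocations}
A \emph{recovery set} for object $j$ is a minimal set of servers whose columns have $\be_j$ in their span. Any $k$ columns of $\boldsymbol{M}$ span the whole space, whereas the span of fewer than $k$ columns contains $\be_j$ only if $\be_j$ is one of them. The recovery sets for object $j$ are therefore
\begin{itemize}
\item the singleton $\{j\}$ and all $k$-subsets of $[n]\setminus\{j\}$, if $j\le i$;
\item all $k$-subsets of $[n]$, if $j>i$.
\end{itemize}

An \emph{allocation} for a request vector $\bl\in\mathbb{R}^k_{\ge0}$ assigns a rate $\lambda_{j,R}\ge0$ to each recovery set $R$ of each object $j$, so that $\sum_R\lambda_{j,R}=\lambda_j$. The \emph{load} of server $v$ is $\sum_j\sum_{R\ni v}\lambda_{j,R}$. The allocation is \emph{valid} if every load is at most $1$. The SRR $\cS_i=\cS_i(n,k)$ is the set of request vectors that have a valid allocation.

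\subsection*{Summary of Notation}
The following quantities are attached to a request vector $\bl$.
\begin{itemize}
\item $\Lambda=\lambda([k])$ is the total demand.
\item $s_v=\min\{\lambda_v,1\}$ for $v\le i$, and $s_v=0$ for $i<v\le n$. A valid allocation sends rate at most $s_v$ to the singleton $\{v\}$.
\item $\sigma=s([n])$ is the sum of these bounds.
\item $t=\Lambda-\sigma=\sum_{j=1}^k(\lambda_j-s_j)\ge0$ is the \emph{overflow}, the demand that singletons cannot serve.
\end{itemize}
As in~\cite{LS}, $\cC=[k]\setminus[i]$ is the set of objects with no systematic server.

\section{Wrap-Around Allocation}\label{sec:wrap}
This section contains the only construction in the paper. It produces allocations of the following kind, called Greedy Matchings in~\cite{LS}.

\begin{definition}
An allocation is \emph{greedy} if $\lambda_{j,\{j\}}=s_j$ for all $j\in[i]$.
\end{definition}

A greedy allocation serves the overflow on $k$-sets, which takes $kt$ units of capacity. Server $v$ has $1-s_v$ units left. It also cannot supply more than $t$ units, since it occurs at most once in each set. The next lemma says that there is no other obstacle.

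\begin{lemma}[Wrap-Around]\label{lem:wrap}
A vector $\bl\in\mathbb{R}^k_{\ge0}$ has a valid greedy allocation whenever
\begin{equation}\label{eq:test}
\sum_{v=1}^n\min\{1-s_v,\;t\}\;\ge\;kt.
\end{equation}
\end{lemma}

\begin{proof}
Send rate $s_j$ to $\{j\}$ for each $j\in[i]$. If $t=0$, we are done. Otherwise, lay half-open intervals $I_1,\dots,I_n$ end to end, starting at $0$, where $I_v$ has length $\min\{1-s_v,t\}$. By~\eqref{eq:test} they cover $[0,kt)$. For $u\in[0,t)$, let $R(u)$ be the set of servers whose intervals contain one of the points
\[
u,\quad u+t,\quad\dots,\quad u+(k-1)t.
\]
No interval is longer than $t$, so none contains two of these points, and $|R(u)|=k$.

Partition $[0,t)$ into half-open intervals $J_1,\dots,J_k$ of lengths $\lambda_j-s_j$, and for each $k$-set $R$ put
\[
\lambda_{j,R}=\text{total length of }\{u\in J_j:\ R(u)=R\}.
\]
This serves the remaining demand of every object. It uses only recovery sets: if $j\le i$ and $J_j\ne\emptyset$, then $s_j=1$, so $I_j=\emptyset$ and $j\notin R(u)$. Finally, $v\in R(u)$ only if $u$ is congruent modulo $t$ to a point of $I_v$. Hence the load added to server $v$ is at most the length of $I_v$, which is at most $1-s_v$.
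\end{proof}

\begin{example}\label{ex:wrap}
Take $\bG_3(6,3)$ and $\bl=(2.3,\,0.8,\,0.3)$, the boundary point used in~\cite{LS} to illustrate slicing. Here $t=1.3$, and the intervals have lengths $0,\,0.2,\,0.7,\,1,\,1,\,1$. Figure~\ref{fig:wrap} shows that the overflow goes to $\{2,4,5\}$, $\{3,4,5\}$, $\{3,4,6\}$, $\{3,5,6\}$ and $\{4,5,6\}$, at rates $0.2$, $0.1$, $0.3$, $0.3$ and $0.4$.
\end{example}

\begin{figure}[hbt]
\centering
\begin{tikzpicture}[x=8cm,y=0.8cm]
\foreach \p in {0.2,0.3,0.6,0.9}{\draw[dashed,gray] (\p,0)--(\p,3);}
\foreach \xa/\xb/\row/\srv in {0/0.2/2/2, 0.2/0.9/2/3, 0.9/1.3/2/4, 0/0.6/1/4, 0.6/1.3/1/5, 0/0.3/0/5, 0.3/1.3/0/6}{
  \draw[thick] (\xa,\row) rectangle (\xb,{\row+1});
  \node[fill=white,inner sep=1pt] at ({(\xa+\xb)/2},{\row+0.5}) {$I_{\srv}$};}
\foreach \p in {0,0.2,0.3,0.6,0.9,1.3}{\node[below] at (\p,0) {\small $\p$};}
\node[left] at (0,2.5) {$u$};
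\node[left] at (0,1.5) {$u+t$};
\node[left] at (0,0.5) {$u+2t$};
\end{tikzpicture}
\caption{The segment $[0,kt)$ of Example~\ref{ex:wrap}, wrapped into $k=3$ rows of length $t$. The vertical line at $u$ meets the intervals of the servers in $R(u)$.}
\label{fig:wrap}
\end{figure}

\begin{remark}
The sets $R(u)$ are those of~\cite{McNaughton,Madow}. They give a constructive form of the classical fact that a vector in $[0,1]^n$ with sum $k$ is a convex combination of indicator vectors of $k$-sets. In coded storage, this fact was used, with a different proof, for the latency analysis in~\cite{Xiang}.
\end{remark}

\section{The SRR Polytopes}\label{sec:polytopes}
We now pair Lemma~\ref{lem:wrap} with outer bounds. When there are at least $k$ coded servers, the total load is the only bound needed.

\subsection{$\cS_i(n,k)$ when $n\ge k+i$}

\begin{theorem}[Ly and Soljanin~{\cite[Thm.~4]{LS}}]\label{thm:main}
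Let $n\ge k+i$. A vector $\bl\in\mathbb{R}^k_{\ge0}$ lies in $\cS_i(n,k)$ if and only if
\begin{equation}\label{eq:main}
k\,\lambda(\cA\cup\cC)+\lambda([i]\setminus\cA)\;\le\;n+(k-1)|\cA|
\qquad\text{for all }\cA\subseteq[i].
\end{equation}
\end{theorem}

\begin{proof}
The constraint for $\cA$ reads $k\Lambda-(k-1)\bigl(|\cA|+\lambda([i]\setminus\cA)\bigr)\le n$. The least value of $|\cA|+\lambda([i]\setminus\cA)$ is $\sum_{j\le i}\min\{1,\lambda_j\}=\sigma$. Thus~\eqref{eq:main} is equivalent to the single inequality
\begin{equation}\label{eq:cap}
k\Lambda-(k-1)\sigma\;=\;\sigma+kt\;\le\;n.
\end{equation}

\textbf{Necessity.} A valid allocation sends some total rate $x\le\sigma$ to singletons and the rest to $k$-sets. Its loads sum to $k\Lambda-(k-1)x$, which must be at most $n$. This gives~\eqref{eq:cap}.

\textbf{Sufficiency.} By Lemma~\ref{lem:wrap}, it is enough to check~\eqref{eq:test}. If $t\le1$, each of the $n-i\ge k$ coded servers contributes $t$ to the sum. If $t>1$, the sum equals $n-\sigma$, which is at least $kt$ by~\eqref{eq:cap}.
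\end{proof}

\begin{remark}\label{rem:alln}
The hypothesis $n\ge k+i$ was used only for sufficiency when $t\le1$. For every $n\ge k$, conditions~\eqref{eq:main} and~\eqref{eq:cap} are equivalent, and they hold on $\cS_i(n,k)$.
\end{remark}

\subsection{$\cS_i(n,k)$ for all $n\ge k$}
With fewer coded servers, a subset of the servers can run out of capacity before the whole system does. Counting the load on subsets shows that~\eqref{eq:test} is always necessary. The equivalence of (a) and (d) below is the Greedy Matching theorem~\cite[Thm.~2]{LS}.

\begin{theorem}\label{thm:test}
For $n\ge k\ge2$, $0\le i\le k$ and $\bl\in\mathbb{R}^k_{\ge0}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\bl\in\cS_i(n,k)$;
\item[(b)] $s(U)+(|U|-n+k)\,t\le|U|$ for every $U\subseteq[n]$;
\item[(c)] inequality~\eqref{eq:test} holds;
\item[(d)] $\bl$ has a valid greedy allocation.
\end{enumerate}
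\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Put $r=|U|-n+k$. If $r\le0$, the claim follows from $s_v\le1$, so let $r\ge1$. Fix a valid allocation, and let $x_v\le s_v$ be the rate it sends to $\{v\}$, with $x_v=0$ for $v>i$. The $k$-sets carry total rate $t+\sum_v(s_v-x_v)$, and each of them has at least $r$ servers in $U$. Summing the loads over $U$ gives
\[
|U|\;\ge\;x(U)+r\Bigl(t+\sum_{v=1}^n(s_v-x_v)\Bigr)\;\ge\;s(U)+rt.
\]

(b)$\Rightarrow$(c). For $U=\{v:1-s_v<t\}$, the sum in~\eqref{eq:test} equals $|U|-s(U)+(n-|U|)t$. By (b), this is at least $kt$.

(c)$\Rightarrow$(d) is Lemma~\ref{lem:wrap}, and (d)$\Rightarrow$(a) holds by definition.
\end{proof}

Expanding the minima turns the test~\eqref{eq:test} into a list of linear constraints.

\begin{theorem}\label{thm:linear}
For $n\ge k\ge2$ and $0\le i\le k$, the region $\cS_i(n,k)$ consists of the vectors $\bl\in\mathbb{R}^k_{\ge0}$ that satisfy~\eqref{eq:main} and
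\begin{equation}\label{eq:extra}
r\,\lambda(\cA\cup\cC)+\lambda(\cB)\;\le\;r|\cA|+|\cB|
\end{equation}
for all disjoint $\cA,\cB\subseteq[i]$ such that $r:=|\cA|+|\cB|-n+k\ge1$.
\end{theorem}

\begin{proof}
\textbf{Necessity.} Remark~\ref{rem:alln} gives~\eqref{eq:main}. For~\eqref{eq:extra}, apply Theorem~\ref{thm:test}(b) to $U=\cA\cup\cB$. Since $t\ge\lambda(\cC)+\sum_{j\in U}(\lambda_j-s_j)$, we obtain
\[
|\cA|+|\cB|\;\ge\;r\lambda(\cC)+\sum_{j\in U}\bigl(r\lambda_j-(r-1)s_j\bigr).
\]
Using $s_j\le1$ on $\cA$ and $s_j\le\lambda_j$ on $\cB$, the right side is at least $r\lambda(\cA\cup\cC)-(r-1)|\cA|+\lambda(\cB)$. This gives~\eqref{eq:extra}.

\textbf{Sufficiency.} We check~\eqref{eq:test}. If $t>1$, it coincides with~\eqref{eq:cap}, and hence with~\eqref{eq:main}. If $t\le1$, take
\[
\cA=\{j\in[i]:\lambda_j\ge1\},\qquad \cB=\{j\in[i]:1-t<\lambda_j<1\}.
\]
In~\eqref{eq:test}, a server in $\cA$ contributes $0$, a server $j\in\cB$ contributes $1-\lambda_j$, and every other server contributes $t$. So~\eqref{eq:test} becomes $|\cB|-\lambda(\cB)\ge rt$, where $r=|\cA|+|\cB|-n+k$. This is clear if $r\le0$. If $r\ge1$, it is exactly~\eqref{eq:extra}, because $t=\lambda(\cA\cup\cC)-|\cA|$.
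\end{proof}

\begin{example}
The region $\cS_4(6,4)$ lies in the range left open in~\cite{LS}. Constraint~\eqref{eq:extra} with $r=1$ says that any three rates sum to at most $3$. With $r=2$ it reads $\Lambda+\lambda(\cA)\le4+|\cA|$, and~\eqref{eq:main} reads $\Lambda+3\lambda(\cA)\le6+3|\cA|$, in both cases for all $\cA\subseteq[4]$. The family $r=2$ cannot be dropped: the vector $(1.6,\,0.7,\,0.7,\,0.7)$ satisfies the other two families, yet it has $\Lambda+\lambda_1=5.3>5$.
\end{example}

\subsection{Special Cases with $n<k+i$}
Theorems 5, 6 and 7 of~\cite{LS} now take a few lines each.

\begin{corollary}\label{cor:special}
Let $n\ge k\ge2$ and $0\le i\le k$.
\begin{enumerate}
\item[(i)] $\cS_k(k+1,k)$ is given by $\bl\ge\boldsymbol{0}$ and $\lambda_j+\lambda_l\le2$ for all $j\ne l$.
\item[(ii)] If $n=k+i-1$, then $\cS_i(n,k)$ is given by $\bl\ge\boldsymbol{0}$, \eqref{eq:main} and $\Lambda\le i$.
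\item[(iii)] If $n\le k+i-2$, then $\be_1+\dots+\be_i$ is the only vector in $\cS_i(n,k)$ with $\Lambda=i$, and its only valid allocation is the greedy one.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The pairwise constraints are~\eqref{eq:extra} with $r=1$. Conversely, suppose they hold. If $t=0$, then~\eqref{eq:test} is trivial. If $t>0$, exactly one rate $\lambda_j$ exceeds $1$, and $t=\lambda_j-1\le1$. Each of the $k$ servers $v\ne j$ then has $1-s_v\ge t$, so~\eqref{eq:test} holds.

(ii) Here $r\ge1$ forces $\cA\cup\cB=[i]$ and $r=1$, so~\eqref{eq:extra} reads $\Lambda\le i$.

(iii) Every $k$-set contains at least two systematic servers. If a valid allocation sends total rate $x$ to singletons, the loads on $[i]$ give $x+2(\Lambda-x)\le i$. For $\Lambda=i$ this forces $x=i$, so each of the $i$ singletons carries rate $1$ and no $k$-set is used. That allocation is valid.
\end{proof}

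\section{Inclusions among the Regions $\cS_i(n,k)$}\label{sec:inclusion}
We finish with the inclusion theorem~\cite[Thm.~1]{LS}. It is stated there with strict inclusions for all $n\ge k$, but one degenerate case has to be excluded.

\begin{theorem}
For $n\ge k\ge2$ and $0\le i<k$, we have $\cS_i(n,k)\subseteq\cS_{i+1}(n,k)$. Equality holds if and only if $n=k$ and $i=0$.
\end{theorem}

\begin{proof}
Every recovery set for $\bG_i$ contains a recovery set of the same object for $\bG_{i+1}$, which gives the inclusion. If $n>k$, take $\bl=\bigl(1+\frac{n-1}{k}\bigr)\be_{i+1}$. If $n=k$ and $i\ge1$, take $\bl=\be_1+\be_{i+1}$. For $\bG_{i+1}$ these vectors have $t=\frac{n-1}{k}\ge1$ and $t=0$, respectively, and both satisfy~\eqref{eq:test} with equality. For $\bG_i$ they have $\sigma+kt=n+k-1$ and $\sigma+kt=n+1$, so both violate~\eqref{eq:cap}.

Finally, let $n=k$. Server $1$ lies in every recovery set for $\bG_0$ and for $\bG_1$, so its load is $\Lambda$, and no load is larger. Both regions are therefore the simplex $\{\bl\ge\boldsymbol{0}:\Lambda\le1\}$.
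\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
For the matrices $\bG_i(n,k)$ with unit server capacities, membership in the SRR is decided by the single inequality~\eqref{eq:test}. A load count shows that it is necessary, and the wrap-around rule shows that it is sufficient. This gives a short proof of the theorem of Ly and Soljanin and a linear description of the region for every $n\ge k$.

The constraints in Theorem~\ref{thm:linear} can be redundant, and we have not determined which of them define facets. The argument also depends on the exact list of recovery sets in Section~\ref{sec:model}. It does not cover MDS generator matrices with recovery sets of intermediate size, such as those built from ovals in~\cite{Oval}, or the replicated systems of~\cite{Anderson18}. It would be interesting to find a comparable test in those settings.

\begin{thebibliography}{12}

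\bibitem{Aktas17}
M.~Akta\c{s}, S.~E. Anderson, A.~Johnston, G.~Joshi, S.~Kadhe, G.~L. Matthews, C.~Mayer, and E.~Soljanin, ``On the service capacity region of accessing erasure coded content,'' in \emph{Proc. 55th Allerton Conf. Commun., Control, and Computing}, 2017, pp.~17--24.

\bibitem{Aktas21}
M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp.~7940--7963, 2021.

\bibitem{Alfarano24}
G.~N. Alfarano, A.~B. K{\i}l{\i}\c{c}, A.~Ravagnani, and E.~Soljanin, ``The service rate region polytope,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~8, no.~3, pp.~553--582, 2024.

\bibitem{Kazemi20}
F.~Kazemi, E.~Karimi, E.~Soljanin, and A.~Sprintson, ``A combinatorial view of the service rates of codes problem, its equivalence to fractional matching and its connection with batch codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp.~646--651.

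\bibitem{Alfarano22}
G.~N. Alfarano, A.~Ravagnani, and E.~Soljanin, ``Dual-code bounds on multiple concurrent (local) data recovery,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, arXiv:2201.07503.

\bibitem{Yadav26}
M.~Yadav, P.~Choudhary, and M.~Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683, 2026.

\bibitem{Anderson18}
S.~E. Anderson, A.~Johnston, G.~Joshi, G.~L. Matthews, C.~Mayer, and E.~Soljanin, ``Service rate region of content access from erasure coded storage,'' arXiv:1901.02399, 2019.

\bibitem{LS}
H.~Ly and E.~Soljanin, ``Service rate regions of MDS codes and fractional matchings in quasi-uniform hypergraphs,'' arXiv:2504.17244, 2025.

\bibitem{McNaughton}
R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol.~6, no.~1, pp.~1--12, 1959.

\bibitem{Madow}
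W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, pp.~333--354, 1949.

\bibitem{Xiang}
Y.~Xiang, T.~Lan, V.~Aggarwal, and Y.-F.~R. Chen, ``Joint latency and cost optimization for erasure-coded data center storage,'' arXiv:1404.4975, 2014.

\bibitem{Oval}
A.~Di~Giusto, A.~Ravagnani, and E.~Soljanin, ``The oval strikes back,'' arXiv:2601.16628, 2026.

\end{thebibliography}
\end{document}
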